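\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\pX}{\bs X}
\newcommand{\pY}{\bs Y}
\newcommand{\pM}{\bs M^*}
\newcommand{\pG}{\bs G}
\newcommand{\pR}{\bs R}
\newcommand{\px}{\bs x}
\newcommand{\py}{\bs y}
\newcommand{\one}{\bs 1}
\newcommand{\mG}{\mathcal G}
\newcommand{\mP}{\mathcal P}
\newcommand{\mbR}{\mathbb R}

\begin{document}

\title{Spurious Local Minima in Nonconvex Deterministic Matrix Completion without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected gradient methods recover an incoherent low-rank matrix from the edges of a Ramanujan graph of bounded degree. We ask whether the projection, which caps the row norms of the factors, removes anything that could trap a descent method. We first show that it does. On every large Ramanujan graph of fixed degree, and for every $n\times n$ rank-one matrix with entries of comparable size, the Burer--Monteiro loss has a spurious local minimum at relative distance $n^{-1/2+o(1)}$ from the ground truth. For sign matrices and large degree $d$, the nearest spurious stationary point is at relative distance of order exactly $\min\{1,d/\sqrt n\}$. We next show that spurious local minima also occur under uniform random sampling, in every fixed rank, with as many as $n^{3/2}/\log^2n$ observations. Hence the row-norm penalty in the known theorem on the absence of spurious local minima cannot be dropped.
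\end{abstract}

\section{Introduction}

Low-rank matrix completion asks for a whole matrix when only a small part of it has been measured, as happens in recommender systems, computer vision and quantum tomography. Large instances are usually solved by local search over two thin factors, so it matters whether this search can get stuck.

\subsection{Matrix Completion}

Let $\pM\in\mbR^{n\times n}$ have rank $r$, and let $\Omega\subset[n]\times[n]$ index the observed entries. Write $\mP_\Omega$ for the operator that sets all other entries to zero. The Burer--Monteiro approach minimizes
\begin{equation}\label{loss}
f(\pX,\pY)=\|\mP_\Omega(\pX\pY^\top-\pM)\|_F^2,\qquad \pX,\pY\in\mbR^{n\times r}.
\end{equation}

Following \cite{BJ}, Xu, Li and Lin \cite{XLL} take $\Omega$ to be the edge set of a Ramanujan graph. They prove that projected gradient descent (PGD) and scaled PGD converge linearly in a ball of constant relative radius around $\pM$, with a degree that need not grow with $n$. After every step, both methods shorten the rows of $\pX$ and $\pY$ that have become too long. Is this projection only a device of the analysis, or does the ball contain local minima of $f$ that the projection cuts away?

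\subsection{Our Contributions}

We show that the ball does contain such minima. This holds on \emph{every} sufficiently large Ramanujan graph of fixed degree, even for the all-ones matrix, and the relative distance from the minima to $\pM$ tends to zero (Theorem \ref{thm:ram}). We also determine, up to constants, the radius of the largest ball that is free of spurious stationary points (Theorem \ref{thm:radius}). It is of constant order exactly when the number of samples is at least of order $n^{3/2}$.

Deterministic sampling is not the cause. With between $100\,n\log n$ and $n^{3/2}/\log^2n$ uniformly random samples, $f$ has a local minimum that predicts almost zero for most entries. Spurious minima occur in every fixed rank, for a matrix with optimal incoherence and bounded condition number (Theorem \ref{thm:random}). To our knowledge, these are the first spurious local minima of \eqref{loss} for incoherent, well-conditioned matrices under either sampling model.

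The proofs rest on one observation. An entry that is predicted to be almost zero exerts almost no force on the logarithms of the factors. Factors whose entries span many scales can therefore switch off a chosen set of observations, and what remains may be a very poor expander.

\subsection{Related Work}

The closest results are the landscape theorems for random sampling. Ge, Lee and Ma \cite{GLM} proved that positive semidefinite completion has no spurious local minima. Ge, Jin and Zheng \cite{GJZ} treated the asymmetric loss considered here, and Chen and Li \cite{CL} improved the sampling rate in the semidefinite case. For bounded rank, incoherence and condition number, these theorems need $\mathcal O(n\log n)$ samples. All of them add a penalty on long rows. The local analyses in \cite{ZL,TMC,XLL} use a projection instead.

Under random sampling, \cite{MWCC,CLL} showed that gradient descent from a spectral initialization needs neither device, because its trajectory stays incoherent. That left open whether $f$ itself has spurious minima. Known examples use weights or patterns designed for the purpose \cite{SJ,YZLS}. Barriers that obstruct descent in rank-one completion were described in \cite{DMK}.

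Logarithmic coordinates and graph Laplacians are familiar in rank-one completion; see \cite{HOS}, and \cite{CXY} for a treatment by network flows. Our use of a long thin neck to stabilize an equilibrium is analogous to Matano's dumbbell examples for diffusion equations \cite{Mat}.

\subsection{Notations and Organization}

Matrices and vectors are bold, $\one$ is the all-ones vector, and $\circ$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or operator norm and $\bar x$ for the mean of the entries of $\px$. Logarithms are natural, and ``with high probability'' means with probability tending to one as $n\to\infty$.

Section \ref{sec:pre} recalls the assumptions of the model and Section \ref{sec:main} states the results. Section \ref{sec:proof} contains the proofs for Ramanujan graphs. Random sampling is treated in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Ramanujan Graph}

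We regard $\Omega$ as the edge set of a bipartite graph $\mG$, whose vertex set $V$ consists of $n$ \emph{rows} and $n$ \emph{columns}. In an edge $e=(i,j)$, the row is always $i$. Let $\pG\in\{0,1\}^{n\times n}$ be the biadjacency matrix.

\begin{definition}
A $d$-regular bipartite graph is \emph{Ramanujan} if $\sigma_2(\pG)\le2\sqrt{d-1}$.
\end{definition}

We make no assumption on the girth. A theorem of Ab\'ert, Glasner and Vir\'ag supplies what we need.

\begin{lemma}[\cite{AGV}]\label{lem:agv}
For each $d\ge3$ there are $\beta,c>0$ with the following property. In every $d$-regular Ramanujan graph on $N$ vertices, the fraction of vertices whose ball of radius $\beta\log\log N$ is not a tree is at most $c(\log N)^{-\beta}$.
\end{lemma}

\subsection{Incoherence Conditions}

Let $\bs U\in\mbR^{n\times r}$ contain either the left or the right singular vectors of $\pM$, and let $\bs U_i$ be its rows. The assumptions of \cite{XLL} are:
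\begin{itemize}
\item $\mathscr A_1$: $\|\bs U_i\|^2\le\mu r/n$ for all $i$;
\item $\mathscr A_2$: $\|\frac nd\sum_{i\in S}\bs U_i\bs U_i^\top-\bs I\|\le\delta_d\le\frac1{64}$ for all sets $S$ of size $d$.
\end{itemize}

We call $\pM$ \emph{$\Lambda$-flat} if it has rank one and $\max_{ij}(M^*_{ij})^2\le\Lambda\min_{ij}(M^*_{ij})^2$. A rank-one sign matrix is $1$-flat. It has condition number $\kappa=1$ and satisfies both assumptions with the best possible values, $\mu=1$ and $\delta_d=0$.

\begin{remark}
As stated, $\mathscr A_2$ allows $r\ge2$ only if $p=d/n>0.49$, so rank one is the relevant case for sparse graphs. Indeed, project the rows onto two coordinates and order their directions cyclically modulo $\pi$. Some $d$ consecutive directions lie within an angle $\pi p$. Testing $\mathscr A_2$ along and across the bisector gives $\frac{1-\delta_d}{1+\delta_d}\le\tan^2\frac{\pi p}2$, that is, $\delta_d\ge\cos\pi p$.
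\end{remark}

\section{Problem Setup and Main Results}\label{sec:main}

\subsection{Nonconvex Model without Projection}

The loss depends only on $\pX\pY^\top$. At a stationary point, its Hessian therefore vanishes on the directions $(\pX\bs E,-\pY\bs E^\top)$ with $\bs E\in\mbR^{r\times r}$.

\begin{definition}
A stationary point $(\pX,\pY)$ of $f$ is \emph{spurious} if $f(\pX,\pY)>0$. It is a \emph{nondegenerate local minimum} if both factors have rank $r$, the Hessian is positive semidefinite, and its kernel consists only of the directions above.
\end{definition}

At a nondegenerate local minimum, $\pX\pY^\top$ is a strict local minimizer of the loss among matrices of rank $r$. Its balanced factorization is then also a local minimum of $f+\lambda\|\pX^\top\pX-\pY^\top\pY\|_F^2$ for every $\lambda\ge0$. Thus our results apply to both losses in \cite{XLL}, and each minimum gives a fixed point of both algorithms once their projections are deleted.

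\subsection{Deterministic Sampling}

\begin{theorem}\label{thm:ram}
Fix $d\ge3$ and $\Lambda\ge1$, and let $n\ge n_0(d,\Lambda)$. For every $d$-regular Ramanujan graph and every $\Lambda$-flat $\pM$, the loss $f$ has a spurious nondegenerate local minimum $(\px,\py)$ with
\[
\|\px\py^\top-\pM\|_F\le n^{-1/2+o(1)}\|\pM\|_F .
\]
The term $o(1)$ is uniform over the graph and the matrix.
\end{theorem}

\begin{remark}
For a sign matrix and a large constant $d$, all hypotheses of the two convergence theorems of \cite{XLL} hold. The minimum lies deep inside the balls in which the projected iterations contract. Our results concern these balls, and do not assert that an unprojected method fails when started from the spectral initialization.
\end{remark}

The next theorem allows $d$ to grow with $n$. It also shows that the exponent $-1/2$ cannot be improved.

\begin{theorem}\label{thm:radius}
There are absolute constants $c,d_0>0$ with the following property. Let $\mG$ be a Ramanujan graph of degree $d\ge d_0$, and let $\pM$ be a rank-one sign matrix. The infimum $\varrho$ of $\|\px\py^\top-\pM\|_F/\|\pM\|_F$ over all spurious stationary points satisfies
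\[
c\min\{1,d/\sqrt n\}\le\varrho\le\sqrt2\min\{1,d/\sqrt n\}.
\]
\end{theorem}

\subsection{Random Sampling}

\begin{theorem}\label{thm:random}
Let each entry be observed independently with probability $p$, where
\[
100\log n\le np\le\sqrt n/\log^2n .
\]
\begin{enumerate}
\item[(i)] Fix $\Lambda$, and let $\pM\in\mbR^{n\times n}$ be $\Lambda$-flat. With high probability, $f$ has a spurious nondegenerate local minimum such that $|x_iy_j|\le|M^*_{ij}|/n$ for all but a fraction $\mathcal O(\frac{\log n}{np})$ of the pairs $(i,j)$.
\item[(ii)] Fix $r\ge2$ and $\kappa\ge50$, and let $\pM=\operatorname{diag}(1,\kappa,\dots,\kappa)\otimes\one\one^\top\in\mbR^{rn\times rn}$. This matrix has rank $r$, condition number $\kappa$ and $\mu=1$. With high probability, $f$ has a spurious nondegenerate local minimum.
\end{enumerate}
\end{theorem}

\begin{remark}
Once $np/\log n$ exceeds a large constant, these instances satisfy the hypotheses of \cite{GJZ}, so the penalty in that theorem is necessary. We do not know whether spurious minima far from $\pM$ persist when $np\gg\sqrt n$, or whether (ii) holds for every incoherent matrix of rank $r$.
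\end{remark}

\section{Landscape Analysis on Ramanujan Graphs}\label{sec:proof}

In Sections 4.1--4.4, implied constants may depend on $d$ and $\Lambda$.

\subsection{Proof Sketch}

Let $\pM=\bs u\bs v^\top$ be $\Lambda$-flat, scaled so that the weights $\omega_{ij}=(M^*_{ij})^2$ lie in $[1,\Lambda]$. A function $\xi:V\to\mbR\setminus\{0\}$ determines factors $x_i=u_i\xi_i$ and $y_j=v_j/\xi_j$. For these factors,
\[
f=\sum_{e\in\Omega}\omega_e(w_e-1)^2,\qquad w_{ij}=\xi_i/\xi_j .
\]
We fix the signs of $\xi$ and use $t=\log|\xi|$ as coordinates. Adding a constant to $t$ is the trivial rescaling of the factors. The derivatives in a direction $\tau\in\mbR^V$ are
\begin{align}
Df[\tau]&=2\sum_{e=(i,j)}\omega_ew_e(w_e-1)(\tau_i-\tau_j),\label{grad}\\
D^2f[\tau]&=2\sum_{e=(i,j)}\omega_ew_e(2w_e-1)(\tau_i-\tau_j)^2.\label{hess}
\end{align}
An edge thus has positive curvature when $w_e>1/2$, and also when $w_e<0$.

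Let $V_+$ and $V_-$ be the sets on which $\xi$ is positive and negative, and let $\Gamma$ be the set of edges between them. Define the \emph{excess}
\[
\mathcal E(\xi)=f-\sum_{e\in\Gamma}\omega_e
=\sum_{e\in\Gamma}\omega_e(2|w_e|+w_e^2)+\sum_{e\in\Omega\setminus\Gamma}\omega_e(w_e-1)^2 .
\]

\begin{proposition}[Barrier Condition]\label{prop:barrier}
Suppose that $V_+$ and $V_-$ induce connected graphs, and that $\Gamma$ contains an edge with its row in $V_+$ and an edge with its row in $V_-$. If $\mathcal E(\xi)<1/4$, then $f$ has a spurious nondegenerate local minimum with the same signs as $\xi$ and with excess less than $1/4$.
\end{proposition}

\begin{proof}
Every term of $\mathcal E$ is nonnegative. Hence, wherever $\mathcal E<1/4$, we have $|w_e-1|<1/2$ off $\Gamma$ and $t_i<t_j$ on $\Gamma$. By connectivity, the first inequality bounds the oscillation $\max t-\min t$ on each of $V_+$ and $V_-$. The second, applied to the two given edges, yields
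\begin{equation}\label{overlap}
\min_{V_+}t<\max_{V_-}t,\qquad \min_{V_-}t<\max_{V_+}t .
\end{equation}
So the sublevel set $\{t:\mathcal E\le\mathcal E(\xi)\}$ is compact modulo constants, and $\mathcal E$ attains its minimum over $\mbR^V$. At the minimizer, all coefficients in \eqref{hess} are positive, so the kernel of the Hessian consists of the constants. Finally, $f\ge|\Gamma|>0$.
\end{proof}

To make the excess small, we need $t$ to vary slowly inside $V_+$ and inside $V_-$, while every edge of $\Gamma$ has its column far above its row. The following structure allows this.

\begin{definition}
The \emph{ports} of a set $W\subset V$ are the vertices outside $W$ that have a neighbor in $W$. A \emph{shield} for $W$ is a partition $V\setminus W=A\sqcup B$ such that:
\begin{itemize}
\item $A$ and $B$ induce connected graphs;
\item all row ports lie in $A$, and all column ports lie in $B$;
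\item no edge joins a row of $B$ to a column of $A$.
\end{itemize}
\end{definition}

Put $\ell=2\lceil(\log\log n)^3\rceil$. In the $d$-regular tree, with vertices alternately called rows and columns, take a path
\[
a_\ell,\dots,a_2,a_1,b_1,b_2,\dots,b_\ell
\]
in which $a_1$ is a column. Let $W_+$ consist of $a_1,\dots,a_{\ell-1}$ and all off-path neighbors of the \emph{columns} among them. Let $W_-$ consist of $b_1,\dots,b_{\ell-1}$ and all off-path neighbors of the \emph{rows} among them. We call these added vertices \emph{leaves}, and put $W=W_+\cup W_-$. The column ports of $W$ are $b_\ell$ and the outside neighbors of the rows of $W_+$. The row ports are $a_\ell$ and the outside neighbors of the columns of $W_-$.

A \emph{caterpillar} in $\mG$ is an injective copy of the tree formed by $W$ and its ports, with rows mapped to rows. Each vertex of $W$ has degree $d$ in this tree, so the copy contains every edge of $\mG$ that meets $W$.

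\begin{proposition}[Shielded Caterpillar]\label{prop:cat}
For large $n$, every $d$-regular Ramanujan graph contains a caterpillar whose set $W$ has a shield with $|B|=\mathcal O(\ell\log n)$.
\end{proposition}

\subsection{Useful Lemmas}

We record two standard consequences of the Ramanujan property. Put $q=d-1$ and $g=d-2\sqrt q>0$. The spectral gap gives
\begin{equation}\label{poincare}
\sum_{(i,j)\in\Omega}(t_i-t_j)^2\ge g\sum_{v\in V}(t_v-\bar t\,)^2\qquad\text{for all }t\in\mbR^V.
\end{equation}

\begin{lemma}\label{lem:giant}
If $Z\subset V$ has size $o(n)$, then $\mG-Z$ has a component that contains all but $\mathcal O(|Z|)$ vertices. This component has diameter $\mathcal O(|Z|+\log n)$.
\end{lemma}

\begin{proof}
By \eqref{poincare}, at least $g|S|/2$ edges leave any set $S$ with $|S|\le n$. A union of components of $\mG-Z$ with at most $n$ vertices therefore has at most $2d|Z|/g$ vertices. If all components were this small, some union of them would have between $n/2$ and $n$ vertices, a contradiction. So one component has more than $n$ vertices, and the others have at most $2d|Z|/g$ in total.

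Let $S$ be a ball in the large component with $|S|\le n$. The next ball contains at least one more vertex. If $|S|\ge4d|Z|/g$, it is larger by a factor of at least $1+g/(4d)$. Hence every ball of radius $\mathcal O(|Z|+\log n)$ has more than $n$ vertices, and any two such balls meet.
\end{proof}

\begin{lemma}\label{lem:walk}
A uniformly random non-backtracking walk of length $k$ with a prescribed first edge ends at any given vertex of the appropriate side with probability $1/n+\mathcal O(k^2q^{-k/2})$.
\end{lemma}

\begin{proof}
Let $\bs A_k$ be the matrix counting non-backtracking walks of length $k$, so that $\bs A_0=\bs I$ and $\bs A_1$ is the adjacency matrix. As in \cite{LPS}, for $k\ge1$,
\[
\bs A_k=q^{k/2}\big(U_k-q^{-1}U_{k-2}\big)\big(\bs A_1/(2\sqrt q)\big),
\]
where $U_k$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$. Thus $\bs A_k$ has norm at most $2(k+1)q^{k/2}$ on the space of vectors that sum to zero on each side.

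Let the vector $\bs N_k(v,v')$ count, by endpoint, the walks of length $k$ with first edge $v\to v'$. Then $\bs N_1(v,v')=\bs e_{v'}$ and $\bs N_k(v,v')=\bs A_{k-1}\bs e_{v'}-\bs N_{k-1}(v',v)$. So the projection of $\bs N_k(v,v')$ onto that space has norm at most $2k^2q^{k/2}$. The vector is supported on one side and has total mass $q^{k-1}$. Dividing by this mass proves the lemma.
\end{proof}

\subsection{Construction of the Shield}

\begin{proof}[Proof of Proposition \ref{prop:cat}]
We join all column ports to one random vertex and all row ports to another.

Choose an even $m=\mathcal O(\log n)$ such that the probability in Lemma \ref{lem:walk} is at least $1/(2n)$ for $k=m+1$. In the $d$-regular tree, attach to each port a path of length $m$ leading away from $W$, which we call its \emph{leg}. The vertices on the legs of row ports are \emph{low}. The vertices on the legs of column ports, together with all neighbors of the rows on these legs, are \emph{high}. Each port counts as part of its leg. Let $\mathcal T$ be the tree formed by $W$ and the low and high vertices. It has $\mathcal O(\ell\log n)$ vertices.

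Consider a uniformly random locally injective homomorphism $\mathcal T\to\mG$ that maps rows to rows. Call its distribution the \emph{free law}. By regularity, it maps each path of $\mathcal T$ to a uniformly random non-backtracking walk that starts on the appropriate side.

A \emph{collision} is a pair of distinct vertices of $\mathcal T$, not both low and not both high, that have the same image. The path between two such vertices meets $W$, so there are $\mathcal O(\ell^2k^2)$ candidate pairs at distance $k$. We use Lemma \ref{lem:agv} for $k\le k_0=\beta\log\log n$ and Lemma \ref{lem:walk} for larger $k$. The expected number of collisions is then at most a constant times
\begin{equation}\label{collisions}
\sum_{k\le k_0}\ell^2k^2(\log n)^{-\beta}+\sum_{k>k_0}\ell^2k^4q^{-k/2}+\frac{\ell^2\log^2n}{n}=o(1).
\end{equation}

We now change the law. Map $W$ and its ports as before. Independently, choose a uniformly random column $o$ and a uniformly random row $o'$. Then map the legs independently, conditioning each high leg to end at $o$ and each low leg to end at $o'$. Map the remaining high vertices uniformly as before.

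Condition on the images of $W$ and its ports. By the choice of $m$, the law of any one leg, averaged over its endpoint, has density at most $2$ with respect to the free law. A high leg and a low leg remain independent. A candidate pair involves at most one leg of each kind, so the expected number of collisions grows by a factor of at most $4$. With high probability there are none. In that case we have a caterpillar, and we identify $W$ with its image.

Let $B'$ be the image of the high vertices. It is connected through $o$ and disjoint from $W$. It contains all column ports, and it contains all neighbors of each of its rows. Let $A$ be the large component of $\mG-(W\cup B')$ given by Lemma \ref{lem:giant}. Since $o'$ is independent of $W\cup B'$, it lies in $A$ with high probability. Fix an outcome with $o'\in A$ and no collisions. The low legs avoid $W\cup B'$, so all row ports lie in $A$.

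Let $B$ be the union of $B'$ and the small components. These components contain no port, so each of them is adjacent to $B'$. Hence $B$ is connected. No small component and no row of $B'$ has a neighbor in $A$. Thus $(A,B)$ is a shield, and $|B|=\mathcal O(\ell\log n)$ by Lemma \ref{lem:giant}.
\end{proof}

\subsection{Existence and Location of the Minimum}

\begin{proof}[Proof of Theorem \ref{thm:ram}]
Take the caterpillar and shield of Proposition \ref{prop:cat}. Put $V_+=A\cup W_+$ and $V_-=B\cup W_-$. These sets are connected, through $a_\ell$ and $b_\ell$ respectively. The edge $(b_1,a_1)$ lies in $\Gamma$ and has its row in $V_-$. An edge from a leaf of $a_1$ to a column port lies in $\Gamma$ and has its row in $V_+$.

Let $h=2\log\log n$. Set $t=0$ on $A$ and $t=3h$ on $B$. Along the path, set
\[
t(a_k)=2h\,\frac{\ell-k}{\ell-1},\qquad t(b_k)=3h-2h\,\frac{\ell-k}{\ell-1},
\]
and give each leaf the value of its neighbor on the path. The edges of $\Gamma$ are of four kinds:
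\[
\begin{array}{c|c|c|c}
\text{row }i&t_i&\text{column }j&t_j\\\hline
b_1&h&a_1&2h\\
\text{in }W_+&\le2h&\text{in }B&3h\\
\text{in }A&0&\text{in }W_-&\ge h\\
\text{in }A&0&\text{in }B&3h
\end{array}
\]
Hence $|w_e|\le e^{-h}$ on $\Gamma$, and $|\Gamma|\le d|V_-|=\mathcal O(\ell\log n)$. Off $\Gamma$ we have $w_e=1$, except on $2(\ell-1)$ path edges, where $|\log w_e|=2h/(\ell-1)$. Therefore
\[
\mathcal E=\mathcal O\big(e^{-h}\ell\log n+h^2/\ell\big)=o(1),
\]
and Proposition \ref{prop:barrier} gives a spurious nondegenerate local minimum.

From now on, $\xi$ and $t$ refer to this minimum, normalized by $\bar t=0$. Since $|\log w|\le2|w-1|$ for $w\ge1/2$,
\[
\sum_{(i,j)\in\Omega\setminus\Gamma}(t_i-t_j)^2\le4\mathcal E\le1 .
\]
The graph on $V_-$ has diameter $\mathcal O(\ell\log n)$ because of its size. The same bound holds on $V_+$, by Lemma \ref{lem:giant} with $Z=V_-$. The Cauchy--Schwarz inequality along shortest paths, together with \eqref{overlap}, gives
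\[
\|t\|_\infty=\mathcal O(\sqrt{\ell\log n})=o(\log n).
\]
By \eqref{poincare}, $\|t\|^2\le(1+4|\Gamma|\,\|t\|_\infty^2)/g=n^{o(1)}$. For either choice of the exponent, it follows that
\[
\sum_{v\in V}(\xi_v^{\pm1}-1)^2\le e^{2\|t\|_\infty}\big(\|t\|^2+4|V_-|\big)=n^{o(1)} .
\]
We may take $\|\bs u\|=\|\bs v\|$, so that the entries of both vectors are of order one in absolute value. Then $\|\px-\bs u\|$ and $\|\py-\bs v\|$ are at most $n^{o(1)}$. Thus $\|\px\py^\top-\pM\|_F\le n^{1/2+o(1)}$, while $\|\pM\|_F\ge n$.
\end{proof}

\subsection{The Nearest Stationary Point}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
After changing signs, we may assume that $\pM=\one\one^\top$. Put $\pR=\pG\circ(\px\py^\top-\one\one^\top)$. Stationarity means that $\pR\py=\bs0$ and $\pR^\top\px=\bs0$.

\emph{Upper bound.} The origin is stationary, so $\varrho\le1$. Next, let $x_1=1-d$ and let all other $x_i$ equal $1$. Let $y_j=0$ on the neighbors of row $1$ and $y_j=1$ elsewhere. Every term $R_{ij}y_j$ vanishes. The only nonzero columns of $\pR$ are the neighbors $j$ of row $1$, and for them $(\pR^\top\px)_j=-\sum_{i\sim j}x_i=0$. So this point is stationary and spurious. Its squared error is $nd+(n-d)d^2\le2nd^2$.

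\emph{Lower bound.} Let $\eta\le1/128$ be a small absolute constant. Let $(\px,\py)$ be stationary, with relative error $\varepsilon\le\frac\eta2\min\{1,d/\sqrt n\}$. Then $\bar y\ne0$, and we rescale so that $\bar y=1$. Multiplying the error matrix by $\one$ on either side gives $\|\px-\one\|\le\varepsilon\sqrt n$ and $\|\bar x\py-\one\|\le\varepsilon\sqrt n$. Since $\bar x\ge1/2$ and subtracting the mean does not increase the norm,
\[
\|\px-\one\|,\ \|\py-\one\|\le\eta\min\{\sqrt n,d\}.
\]

We first show that the factors are bounded. Put $\bs z=\px-\one$, $m_j=\sum_{i\sim j}x_i$ and $s_j=\sum_{i\sim j}x_i^2$. Stationarity gives $y_js_j=m_j$. We have $|\bar z|\le\eta$ and $\|\pG^\top(\bs z-\bar z\one)\|^2\le4\eta^2d^3$. So at most $64\eta^2d\le d/4$ columns have $m_j<d/2$.

Choose $i$ with $|x_i|=\|\px\|_\infty$. Stationarity gives $\sum_{j\sim i}(x_iy_j)^2=\sum_{j\sim i}x_iy_j$, so this sum is at most $d$. At most $d/4$ neighbors $j$ therefore have $|x_iy_j|>2$. For at least $d/2$ neighbors we have both $m_j\ge d/2$ and $|x_iy_j|\le2$, and hence $s_j\ge|x_i|d/4$. Using $x_k^2\le2+2z_k^2$, we get
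\begin{align*}
\frac{|x_i|d^2}8\le\sum_{j\sim i}s_j=\big[\pG\pG^\top(\px\circ\px)\big]_i
&\le2d^2+\frac{2d^2}n\|\bs z\|^2+8d\,\|\bs z\circ\bs z\|\\
&\le d^2\big(2+2\eta^2+8\eta(|x_i|+1)\big).
\end{align*}
Thus $\|\px\|_\infty\le K:=34$. In the same way, $\|\py\|_\infty\le K$.

Now let $\bs a$ and $\bs b$ be the components of $\one$ orthogonal to $\px$ and to $\py$. Both have norm at most $\eta\sqrt n$. By stationarity, $\|\pR\|_F^2=-\one^\top\pR\one=-\bs a^\top\pR\bs b$. As in \cite{BJ,CL}, we split $\pG$ into $\frac dn\one\one^\top$ and a matrix of norm at most $2\sqrt d$. This gives
\begin{equation}\label{up}
\|\pR\|_F^2\le\frac dn\|\bs a\|^2\|\bs b\|^2+2\sqrt d\,(K^2+1)\|\bs a\|\|\bs b\|
\le\big(\eta^2d+2\sqrt d\,(K^2+1)\big)\|\bs a\|\|\bs b\|.
\end{equation}
On the other hand, minimizing over $x_i$ shows that row $i$ of $\pR$ has squared norm at least $K^{-2}\big(\sum_{j\sim i}y_j^2-\frac1d(\sum_{j\sim i}y_j)^2\big)$. We sum over $i$ and use $\|\bs b\|^2=n\|\py-\bar y\one\|^2/\|\py\|^2\le2\|\py-\bar y\one\|^2$ to obtain
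\[
\|\pR\|_F^2\ge\frac{d-4}{K^2}\|\py-\bar y\one\|^2\ge\frac{d-4}{2K^2}\|\bs b\|^2 .
\]
The same bound holds with $\bs a$ in place of $\bs b$. If $\eta$ is small and $d$ is large, \eqref{up} now gives $\|\pR\|_F^2\le\frac12\|\pR\|_F^2$. So $\pR=\bs0$, and the point is not spurious.
\end{proof}

\section*{Appendices}
\section*{A. Landscape Analysis under Random Sampling}

Here $d=np$, and implied constants depend only on $\Lambda$. With high probability, all degrees are at most $2d$. We keep the coordinates of Section 4.1 and the notion of a shield. To reach degrees near $\sqrt n$, we replace the caterpillar by a cycle along which $|\xi|$ changes exponentially.

\subsection*{A.1 A Stressed Cycle}

Call $\omega_ew_e(w_e-1)$ the \emph{stress} of the edge $e$. By \eqref{grad}, a point is stationary exactly when the stresses at each vertex sum to zero. For $0<s\le1/100$, put
\[
w_e^\pm=\tfrac12\big(1+\sqrt{1\pm4s/\omega_e}\,\big),\qquad w_e^0=1-w_e^+ .
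\]
The values $w_e^+$ and $w_e^0$ have stress $s$, and $w_e^-$ has stress $-s$. Moreover,
\[
\frac s{2\Lambda}\le w_e^+-1=-w_e^0\le s,\qquad 1-2s\le w_e^-<1 .
\]

Let $k=2\lceil2\log n\rceil$ and $K=\lceil1000\Lambda\log(200\Lambda)\rceil$. Consider a cycle $C$ made of two paths from a row $i_0$ to a column $j_0$. The path $P_1$ has length $L_1=Kk+1$, and the path $P_2$ has length $2k-1$. Number the edges of each path starting from $i_0$, and prescribe their values as follows:
\[
\begin{array}{c|c|c}
&\text{odd edges}&\text{even edges}\\\hline
P_1&w_e^-&w_e^+\\
P_2&w_e^0&w_e^-
\end{array}
\]
The two stresses then cancel at every vertex of $C$.

We choose $s$ so that these values come from a function $\xi$. Start from $\xi_{i_0}=1$. Crossing an odd edge divides $\xi$ by $w_e$, and crossing an even edge multiplies it by $w_e$. The two paths give values $Q_1(s)$ and $Q_2(s)$ at $j_0$. Both are positive because $k$ is even, and
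\[
\frac{sL_1}{10\Lambda}\le\log Q_1(s)\le3sL_1,\qquad 4k\le\log Q_2(s)\le k\log\frac{2\Lambda}s .
\]
Thus $Q_1<Q_2$ for small $s$, and $Q_1\ge Q_2$ at $s=1/100$. Fix $s$ with $Q_1(s)=Q_2(s)=:Q$. The same bounds give $Q\ge n^{16}$ and $s\ge1/K$. Along $P_1$, $\xi$ increases. Along $P_2$, $|\xi|$ is multiplied alternately by at least $100$ and by a number in $[0.98,1]$. Hence $1\le|\xi|\le Q$ on $C$.

Put $C^\circ=C\setminus\{i_0,j_0\}$. We call $C$ \emph{clean} if no chord of $C$ meets $C^\circ$ and no vertex outside $C$ has two neighbors in $C^\circ$. Its \emph{leaves} are the neighbors outside $C$ of two kinds of vertices of $C^\circ$: the columns with $|\xi|\le Q^{1/3}$, and the rows with $|\xi|\ge Q^{2/3}$. Let $W$ consist of $C^\circ$ and the leaves.

\begin{proposition}\label{prop:cycle}
Suppose that $C$ is clean and that $W$ has a shield $(A,B)$. Extend $\xi$ by the value $1$ on $A$ and $Q$ on $B$, and give each leaf the value of its neighbor in $C^\circ$. For large $n$, $f$ has a spurious nondegenerate local minimum at $\xi e^{\tau}$, for some $\tau$ with $\|\tau\|_\infty\le\sqrt{2/n}$.
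\end{proposition}

\begin{proof}
The vertices $i_0$ and $j_0$ are ports, so $i_0\in A$ and $j_0\in B$, and the extension is consistent. Let $H$ consist of the edges of $C$, the edges joining the leaves to $C^\circ$, and all edges inside $A$ or inside $B$. This is a connected spanning subgraph. Let $f_H$ be its contribution to $f$. The edges of $H$ off the cycle have $w_e=1$, so $\xi$ is stationary for $f_H$.

Since $C$ is clean and $(A,B)$ is a shield, each edge outside $H$ is of one of three kinds:
\begin{itemize}
\item it joins a row of $A$ to a column with $|\xi|\ge Q^{1/3}$;
\item it joins a row with $|\xi|\le Q^{2/3}$ to a column of $B$;
\item it joins a row leaf, where $|\xi|\le Q^{1/3}$, to a column leaf, where $|\xi|\ge Q^{2/3}$.
\end{itemize}
In each case $|w_e|\le Q^{-1/3}\le n^{-5}$.

Put $\|\tau\|_H^2=\sum_{(i,j)\in H}(\tau_i-\tau_j)^2$, and normalize $\tau_{i_0}=0$. By connectivity, $\|\tau\|_\infty\le\sqrt{2n}\,\|\tau\|_H$. Consider the points $\xi e^\tau$ with $\|\tau\|_H\le1/n$. Throughout this ball, each edge of $H$ has $w_e\ge0.9$ or $w_e\le-1/(4K\Lambda)$. By \eqref{hess}, the Hessian of $f_H$ is at least $c\|\cdot\|_H^2$, where $c=c(\Lambda)>0$. So on the boundary of the ball, $f_H$ exceeds its value at the center by at least $c/(2n^2)$.

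The remainder $f-f_H$ has at most $n^2$ terms. It varies by $\mathcal O(n^{-3})$ over the ball, and its Hessian is bounded in absolute value by $\mathcal O(n^{-2})\|\cdot\|_H^2$. Hence $f$ has a minimum in the interior of the ball, with positive definite Hessian modulo constants. Some edges have $w_e<0$ there, so $f>0$.
\end{proof}

\subsection*{A.2 Construction of the Shield}

\begin{lemma}\label{lem:conn}
Let $S$ and $S'$ be fixed sets on opposite sides, with $1/p\le|S|\le n/10$ and $|S'|\ge n/2$. With high probability, $S$ lies in one component of the graph induced on $S\cup S'$.
\end{lemma}

\begin{proof}
Split $S$ into two nonempty parts, the smaller of size $a$. A vertex of $S'$ has neighbors in both parts with probability at least $(1-e^{-ap})(1-e^{-1/2})\ge\min\{1,ap\}/5$. The probability that some split has no such vertex is at most $\sum_{a\ge1}n^ae^{-ad/10}+2^{n/10}e^{-n/10}=o(1)$.
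\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}(i)]
\emph{Planting the cycle.} Let $L=\Theta(\log n)$ be the length of the cycle in A.1. Add to $\mG$ a uniformly random labeled cycle $C$ of this length. A standard second moment argument shows that this changes the law of $\mG$ by $o(1)$ in total variation.

Indeed, let $C'$ be an independent copy of $C$, and regard both as edge sets. The likelihood ratio has second moment
\[
\mathbb E\,p^{-|C\cap C'|}\le\sum_{F\subset C}p^{-|F|}\,\mathbb P(F\subset C').
\]
If $F$ consists of $a$ disjoint paths, then $\mathbb P(F\subset C')\le(2L)^a(2/n)^{|F|+a}$. Each path is specified by its start and its length. Including the term $F=C$, the sum is at most
\[
\sum_{a\ge0}\Big(\frac{4L^2}n\sum_{j\ge1}(2/d)^j\Big)^a+2L(2/d)^L=1+o(1).
\]
We may therefore condition on $C$ and assume that all other edges are independent.

Reveal the pairs that meet $C^\circ$. The cycle fails to be clean with probability $\mathcal O(L^2p+L^2np^2)=o(1)$. The set $W$ is now determined, and we reveal all pairs that meet it. With high probability, $|W|=\mathcal O(d\log n)$ and there are $\mathcal O(d^2\log n)=o(n)$ ports. In the rest of the proof we consider only vertices outside $W$, and each assertion holds with high probability.

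\emph{The set $B$.} Put $\rho=3(\log n)/d\le0.03$. Choose a set $S_0$ of $\lceil\log(1/\rho)/p\rceil$ rows that are not ports, and reveal their pairs. We have $1/p\le|S_0|=o(n)$ and $(1-p)^{|S_0|}=(1+o(1))\rho$. So $(1+o(1))\rho n$ columns have no neighbor in $S_0$.

Let $D$ be the set of ports among these columns. Its expected size is $\mathcal O(d\log^2n)$, so $|D|=o(1/p)$ by the upper bound on $d$. Reveal the pairs that meet $D$. Each column of $D$ has a neighbor that is not a port. Choose one for each column, and call the resulting set $S_1$. Then reveal the remaining pairs that meet $S_1$.

Let $B$ consist of $S_0\cup S_1$ and all neighbors of these rows. It is disjoint from $W$ and contains every column port. By Lemma \ref{lem:conn}, $S_0$ lies in one component of $B$. At least $n/2$ columns are adjacent to $S_0$, and each row of $S_1$ is adjacent to one of them. Hence $B$ is connected.

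\emph{The set $A$.} Let $A=V\setminus(W\cup B)$. It contains every row port, and none of its columns is adjacent to a row of $B$. Since $p|S_1|=o(1)$ and $|D|=o(\rho n)$, it has $(1+o(1))\rho n=(3+o(1))(\log n)/p$ columns. It has $(1-o(1))n$ rows, and no pair inside $A$ has been revealed. By Lemma \ref{lem:conn}, its columns lie in one component. The expected number of its rows with no neighbor in $A$ is at most $n^{-2+o(1)}$. Hence $A$ is connected, and $(A,B)$ is a shield.

Proposition \ref{prop:cycle} now gives the minimum. If $i\in A$ and $j\in B$, then $|x_iy_j|\le2|M^*_{ij}|/Q$. The set $A$ omits $\mathcal O(n\log n/d)$ rows, and $B$ omits $\mathcal O(n\log n/d)$ columns.
\end{proof}

\subsection*{A.3 Higher Rank}

For $\pM=\one\one^\top$, the minimum just found satisfies
\begin{equation}\label{spread}
p\|\px\|^2\ge\tfrac12\|\px\|_\infty^2,\qquad p\|\py\|^2\ge\tfrac12\|\py\|_\infty^2,\qquad\|\pR\|\le4d,
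\end{equation}
where $\pR=\mP_\Omega(\px\py^\top-\one\one^\top)$. The first two bounds hold because $1\le|\xi|\le Q$ in Proposition \ref{prop:cycle}, while $B$ has at least $1/p$ rows and $A$ has at least $1/p$ columns. The third holds because $|R_{ij}|\le2$ and all degrees are at most $2d$.

\begin{lemma}\label{lem:trans}
Let $\px$ be a fixed vector with nonzero entries and $p\|\px\|^2\ge\frac12\|\px\|_\infty^2$. With high probability, for all $\bs a,\bs b\in\mbR^n$,
\[
\|\mP_\Omega(\bs a\one^\top+\px\bs b^\top)\|_F^2\ge\frac d{10}\|\bs a^\perp\|^2,
\]
where $\bs a^\perp$ is the component of $\bs a$ orthogonal to $\px$. Moreover, the left side vanishes only on multiples of $(\px,-\one)$.
\end{lemma}

\begin{proof}
Minimizing the contribution of column $j$ over $b_j$ leaves
\[
\bs a^\top\bs\Pi_j\bs a=\frac{\sum_{i<i',\ i\sim j,\ i'\sim j}(a_ix_{i'}-a_{i'}x_i)^2}{\sum_{i\sim j}x_i^2},
\]
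which we read as zero for an empty column. The $\bs\Pi_j$ are independent orthogonal projections that annihilate $\px$. Apply Jensen's inequality to each term, conditionally on $i\sim j$ and $i'\sim j$. This gives
\[
\mathbb E\,\bs a^\top\bs\Pi_j\bs a\ge\frac{p^2\|\px\|^2\|\bs a^\perp\|^2}{2\|\px\|_\infty^2+p\|\px\|^2}\ge\frac p5\|\bs a^\perp\|^2 .
\]
We use the following matrix Chernoff bound \cite{Tropp}. If a sum of independent positive semidefinite contractions in dimension at most $n$ has mean at least $\nu\bs I$, then the sum is at least $\frac\nu2\bs I$ except with probability $ne^{-\nu/8}$. Applying it on $\px^\perp$ with $\nu=d/5$ proves the inequality. The last assertion follows because, with high probability, no column is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}(ii)]
Let $\Omega_{kl}$ be the sampling set in block $(k,l)$. These $r^2$ sets are independent. Using $\Omega_{11}$ alone, choose a spurious nondegenerate local minimum $(\px^{(1)},\py^{(1)})$ for $\one\one^\top$ that satisfies \eqref{spread}, and let $\pR$ be its residual. For $k\ge2$, put $\px^{(k)}=\py^{(k)}=\sqrt\kappa\,\one$. Let $\pX,\pY\in\mbR^{rn\times r}$ be block diagonal with these vectors as blocks. The residual of $(\pX,\pY)$ is $\pR$ in block $(1,1)$ and zero elsewhere, so this point is stationary and spurious.

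Write a perturbation of $\pX$ in blocks $\bs a_{kl}\in\mbR^n$, and one of $\pY$ in blocks $\bs b_{kl}\in\mbR^n$. The second-order term of $f$ is
\[
\sum_{k,l}\big\|\mP_{\Omega_{kl}}\big(\bs a_{kl}(\py^{(l)})^\top+\px^{(k)}\bs b_{lk}^\top\big)\big\|_F^2+2\sum_l\bs a_{1l}^\top\pR\,\bs b_{1l}.
\]
It is a sum of the following quadratic forms in disjoint sets of variables.
\begin{itemize}
\item Block $(1,1)$, with the first term of the last sum, is the second-order term of the rank-one problem. It is positive semidefinite with a kernel of dimension one.
\item Each block with $k,l\ge2$ is positive semidefinite with a kernel of dimension one, by Lemma \ref{lem:trans} with $\px=\one$.
\item For $l\ge2$, combine blocks $(1,l)$ and $(l,1)$ with the $l$-th term of the last sum. Let $\bs a_{1l}^\perp$ and $\bs b_{1l}^\perp$ be the components orthogonal to $\px^{(1)}$ and $\py^{(1)}$. By stationarity, $\bs a_{1l}^\top\pR\,\bs b_{1l}=(\bs a_{1l}^\perp)^\top\pR\,\bs b_{1l}^\perp$. By Lemma \ref{lem:trans}, its transpose and \eqref{spread}, the combined form is at least
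\[
\Big(\frac{\kappa d}{10}-4d\Big)\big(\|\bs a_{1l}^\perp\|^2+\|\bs b_{1l}^\perp\|^2\big).
\]
Since $\kappa\ge50$, it is positive semidefinite. By the last assertion of Lemma \ref{lem:trans}, its kernel has dimension two.
\end{itemize}
The Hessian is therefore positive semidefinite, with a kernel of dimension $1+(r-1)^2+2(r-1)=r^2$. The directions $(\pX\bs E,-\pY\bs E^\top)$ already span a space of this dimension, so the minimum is nondegenerate.
\end{proof}

\end{document}
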